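# Byzantine Multi-Agent Optimization without a Common Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Vaidya studied a directed network in which every agent holds a convex combination of $k$ convex input functions, up to $f$ agents are Byzantine, and the others must agree on a minimizer of the average input. They found the tight condition for memoryless algorithms when the inputs are scalar and share an optimum, and they left general inputs open.

We remove the common-optimum assumption. For every directed graph, assignment matrix and dimension $d$, we give a necessary and sufficient condition for a memoryless algorithm to handle arbitrary convex inputs. We give a second such condition for algorithms with unlimited memory. Neither condition depends on $d$. Each agent needs only its own column of the matrix, and accuracy $\eta$ takes $O(nd^{3/2}\log(d/\eta))$ iterations from a bounded start. For scalar inputs we prove a more general characterization that contains the theorem of Su and Vaidya. Finally, for a prescribed placement of the inputs with sparsity parameter $s$, dropping the common optimum raises the worst-case source-component size from $s$ to exactly $2s-1$.

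**Keywords:** Distributed optimization; Byzantine faults; directed networks; gradient coding

## 1 System Model and Problem Formulation

There are $n\ge2$ agents, which communicate in synchronous rounds along the edges of a directed graph $G(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$. We write $N_i^-$ for the incoming neighbors of agent $i$. An unknown set $F$ of at most $f<n$ agents is Byzantine. These agents know the whole execution and may send arbitrary messages, different ones to different neighbors.

A function $\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and its set of minimizers is nonempty and compact. An *assignment matrix* $\mathbf A\in\mathbb R^{k\times n}$ is nonnegative, and each of its columns $a_1,\dots,a_n$ sums to one. Given admissible inputs $h_1,\dots,h_k$, agent $i$ holds $g_i=\sum_l\mathbf A_{li}h_l$. The task is to find a point of

$$X=\operatorname{argmin}h,\qquad h=\frac1k\sum_{l=1}^kh_l. \tag{1}$$

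Admissible functions are coercive, so $h$ is admissible too.

Each agent keeps an estimate $x_i\in\mathbb R^d$. Following [1], a deterministic algorithm is *correct* if the following hold for all inputs, all initial estimates and all faulty behavior.

- **(C1)** The non-faulty estimates converge to a common point of $X$.
- **(C2)** If the non-faulty estimates ever equal one point of $X$, they never change again.

An algorithm is *memoryless* if each message depends only on the sender's estimate, its local data and the round number. Each update may depend on these and on the messages just received. This is the class of [1], where the round number enters through the step size.

A *reduced graph* [2] is obtained by deleting a set $F$ of at most $f$ agents and then at most $f$ further incoming edges at each remaining agent. Its *source component* is the set of agents that reach all the others, provided this set is nonempty. The *sparsity parameter* $sp(\mathbf A)$ is one more than the largest number of zeros in a row of $\mathbf A$.

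**Theorem (Su and Vaidya [1]).** *Let $d=1$, let the inputs be Lipschitz with a common optimum, and suppose the agents do not know $\mathbf A$. A correct memoryless algorithm for the matrices with $sp(\mathbf A)=s$ exists if and only if every reduced graph has a source component with at least $\max\{f+1,s\}$ agents.*

The proof depends on the common optimum. Faulty agents can change the effective weights of the inputs, and this is harmless when every positive weighting has the same minimizers. Two questions are left open in [1]: how to treat general inputs with memoryless algorithms, and how the graph trades off against the error-correcting power of $\mathbf A$.

For general inputs the agents need some information about $\mathbf A$, even when $f=0$. To see this, take $h_l=\|x-v_l\|^2$ and $0<\tau<1$. The matrix $(1-\tau)\mathbf A+\tau e_1\mathbf 1^{\mathsf T}$ with inputs $(h_l-\tau h_1)/(1-\tau)$ produces the same functions $g_i$. Its optimum is different unless $v_1$ is the mean of the $v_l$. We therefore let agent $i$ know its own column $a_i$, together with $n$ and $f$. Our impossibility results hold even if every agent knows all of $\mathbf A$ and $G$.

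**Contributions.** Call a set of agents *spanning* if the all-ones vector $\mathbf 1$ lies in the linear span of their columns.

1. A memoryless algorithm solves Problem (1) for arbitrary inputs if and only if every reduced graph has a source component in which some agent, together with its remaining incoming neighbors, is spanning. We also find the tight condition for unrestricted algorithms. Both conditions hold in every dimension and come with a linear convergence rate (Theorems 1 and 2).
2. For $d=1$ we characterize solvability under a broad class of promises about the inputs (Theorem 3). The theorem of [1] is one case, and it gains the rate $O(n\log(1/\eta))$ (Corollary 1).
3. We determine what dropping the common optimum costs in terms of $sp(\mathbf A)$ (Theorem 4).

**Organization.** Section 2 reviews earlier work. Section 3 treats arbitrary inputs, Section 4 treats promises, and Section 5 treats sparsity. Section 6 concludes. The longer proofs are in the appendices.

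## 2 Related Work

Vaidya, Tseng and Liang [2] characterized iterative approximate Byzantine consensus through reduced graphs. Tseng and Vaidya [3] characterized exact consensus in directed graphs, and we use their condition in the "3-reach" form of [4]. Our impossibility proofs adapt the indistinguishability arguments of [1, 3, 5]. Intersecting hulls over all candidate fault sets is the safe-area idea of [6].

Later work on exact Byzantine optimization over incomplete graphs has kept the common optimum. For differentiable convex costs, Gupta and Vaidya [7] showed that minimizing the sum of the non-faulty costs requires $2f$-redundancy, which forces a common minimizer when $f\ge1$. Zhu, Lin, Velasquez and Liu [8] treat vector costs with such redundancy, under a graph condition that grows with $d$. Liu and Vaidya [9] obtain tight graph conditions under $2f$-redundancy through set intersection. Without redundancy, the known guarantees are approximate; see [10]. The necessity result of [7] does not apply to (1), whose target is a fixed function encoded across the agents.

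Gradient coding recovers a sum of arbitrary gradients at a trusted server that hears every worker [11–14]. The requirement that columns span $\mathbf 1$ comes from Tandon et al. [11]. Sundaram and Hadjicostis [15] relate connectivity to resilient computation on uncoded values under local broadcast.

The closest result for arbitrary inputs on a graph is the decoding algorithm of [1, Section 3]. It needs Byzantine broadcast, differentiable scalar inputs, and a matrix from which all $k$ gradients can be recovered. It has no matching necessary condition. We know of no earlier characterization of the solvable pairs $(G,\mathbf A)$.

## 3 Byzantine multi-agent optimization with arbitrary inputs

### 3.1 Terminology

For $i\notin B$, let $R_i(B)$ be the set of agents, including $i$, that have a path to $i$ avoiding $B$. The first condition below concerns local communication, and the second concerns relayed communication.

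**Condition L.** Every reduced graph has a source component. That component contains an agent which, together with its incoming neighbors in the reduced graph, is spanning.

**Condition R.** Both of the following hold.

1. $R_i(F\cup B)\cap R_j(F\cup B')\ne\emptyset$ whenever $|F|,|B|,|B'|\le f$, $i\notin F\cup B$ and $j\notin F\cup B'$.
2. $R_i(B)$ is spanning whenever $|B|\le2f$ and $i\notin B$.

We treat the two conditions together. The *local view* of agent $i$ is $T_i(B)=(\{i\}\cup N_i^-)\setminus B$, and its *relay view* is $T_i(B)=R_i(B)$.

**Definition 1.** Fix $F$ and one kind of view. An *enclave* is a nonempty set $S\subseteq\mathcal V\setminus F$, together with sets $B_i\subseteq\mathcal V\setminus\{i\}$ of size at most $f$, such that

$$T_i:=T_i(F\cup B_i)\subseteq S\qquad\text{for all }i\in S.$$

Informally, a member $i$ of an enclave can attribute everything it hears from non-faulty outsiders to faults in $B_i$.

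**Lemma 1.** *Condition L (with local views) and Condition R (with relay views) are each equivalent to the following, for every $F$ with $|F|\le f$.*

- **(E1)** *Any two enclaves intersect.*
- **(E2)** *Every enclave has a member $i$ for which $T_i$ is spanning.*

*With local views, (E1) alone says that every reduced graph has a source component.*

Lemma 1 is proved in Appendix A.

**Example.** Let $f=1$ and let $G$ be the complement of the undirected $8$-cycle. Take generic columns, so that a set is spanning exactly when it has at least $k$ members.

For $k=5$, each agent sees six symbols of a five-dimensional code, which is too few to correct one error. Condition L nevertheless holds. If $F=\emptyset$, every $T_i$ has at least five members, which gives (E1) and (E2). If $F=\{p\}$, every enclave contains at least four of the seven other agents, which gives (E1). An enclave violating (E2) must omit $p\pm1$, since they do not hear $p$. It must then omit every agent that hears both of them. Only $p\pm2$ remain, which is too few.

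For $k=6$, Condition L fails. Condition R still holds, because deleting any two agents leaves $G$ connected. By the theorems below, memory therefore strictly enlarges the set of solvable pairs.

### 3.2 Necessary Condition

An *instance* consists of an assignment matrix and admissible inputs. It gives agent $i$ its *local data*, which is $g_i$ or $(a_i,g_i)$ depending on the setting. A *promise* is a set of instances on which the algorithm must be correct. Problem (1) is the promise with $\mathbf A$ fixed and the inputs arbitrary.

Fix a promise and an instance in it. For $T\subseteq\mathcal V$, let $P(T)$ be the union of the optimal sets of all promised instances that give the agents of $T$ the same data as this instance. Thus $P(T)\supseteq X$ consists of the points that $T$ cannot rule out.

**Lemma 2.** *Suppose a promise contains an instance with more than one optimum. If it has a correct memoryless algorithm, then with local views, for every $F$, property (E1) holds and so does the following.*

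- **(E3)** *$\bigcap_{i\in S}P(T_i)=X$ for every promised instance and every enclave $S$.*

*If it has any correct algorithm, then (E1) and (E3) hold with relay views.*

**Theorem 1 (Necessity).** *For every $d$, a correct memoryless algorithm for Problem (1) requires Condition L. Any correct algorithm requires Condition R.*

Both proofs are in Appendix A. They use only Lipschitz inputs, so they apply to the function class of [1].

### 3.3 Sufficiency of Conditions L and R

In each iteration, every agent issues a *record* consisting of its identifier, its estimate and a *report* about its data. Agent $i$ then builds a *table* $W_i(B)$ for each $B\subseteq\mathcal V\setminus\{i\}$ with $|B|\le f$. Missing or malformed messages are replaced by defaults.

- With local views, an iteration is one round. The table $W_i(B)$ holds the agent's own record and those received from $N_i^-\setminus B$.
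- With relay views, an iteration is $n-1$ rounds. For each $B$, every agent outside $B$ starts with its own record. In each round it sends its table and merges in the tables received from $N_i^-\setminus B$. The table becomes $\bot$ if a merged table is $\bot$ or if two different records carry the same identifier.

In both cases the tables of a non-faulty agent have two properties.

- **(T1)** $W_i(F)$ consists exactly of the true records of $T_i(F)$.
- **(T2)** Each $W_i(B)$ is $\bot$ or contains the true records of $T_i(F\cup B)$.

For (T1), note that no message from $F$ is used. For (T2), a path avoiding $F\cup B$ delivers either the true record or $\bot$.

A *sign test* receives a table, the agent's own estimate and data, and a scale $\varepsilon>0$. It either rejects the table or returns a direction $\sigma\in\{-1,0,1\}^d$. It always rejects $\bot$. Specific tests are given below.

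---

**Algorithm 1.** One iteration at agent $i$, with scale $\varepsilon$, grid $\Gamma\subset\mathbb R$ and step $\rho\ge0$.

1. *Transmit step.* Issue the current record.
2. *Receive step.* Build the tables $W_i(B)$ and apply the sign test to each.
3. *Update step.* Treat each coordinate $c$ separately.
   - For each unrejected $W_i(B)$, with direction $\sigma$, let $I_c(B)$ be the smallest interval containing $x_{i,c}+\rho\sigma_c$ and the $c$-th coordinates of all estimates in the table.
   - Let $I_c$ be the intersection of these intervals.
   - If $I_c\cap\Gamma\neq\emptyset$, move $x_{i,c}$ to the nearest point of $I_c\cap\Gamma$, breaking ties downward. Otherwise leave it unchanged.

The parameters follow a fixed schedule, with an integer $J$ given in (3).

- $\mathrm{Sweep}(\Gamma,\rho)$ is $n$ iterations with these parameters.
- $\mathrm{Halve}(w)$ is $\mathrm{Sweep}(\frac w2(j+3\mathbb Z),0)$ for $j=0,1,2$.
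- $\mathrm{Cycle}(\varepsilon)$ runs, for $j=0,\dots,7$, the sequence $\mathrm{Sweep}(\varepsilon(j+8\mathbb Z),3\varepsilon)$, $\mathrm{Halve}(4\varepsilon)$, $\mathrm{Halve}(2\varepsilon)$.
- $\mathrm{Level}(\varepsilon)$ is $J$ repetitions of $\mathrm{Cycle}(\varepsilon)$ followed by $\mathrm{Halve}(\varepsilon)$. Its tests use scale $\varepsilon$.
- $\mathrm{Pass}(q)$ is $\mathrm{Level}(\varepsilon)$ for $\varepsilon=2^q,2^{q-1},\dots,2^{-q}$.

The algorithm runs $\mathrm{Pass}(2),\mathrm{Pass}(4),\mathrm{Pass}(8),\dots$

---

The schedule depends only on the round number, so with local views the algorithm is memoryless. An agent moves only when every unrejected fault hypothesis supports the move. One hypothesis may support it through decoding while another supports it through a neighbor's estimate. For this reason an agent never has to decide which hypothesis is true.

#### Convergence Analysis of Algorithm 1

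By *the box* we mean the smallest axis-parallel box containing the current non-faulty estimates. Write $D(x)=\operatorname{dist}(x,X)$.

A *potential* with parameter $\mu\in(0,1]$ is a differentiable function $\Psi\ge0$ that vanishes on $X$, for which $u=-\nabla\Psi$ is $1$-Lipschitz and

$$2\Psi\ge\mu D^2,\qquad\|u\|^2\ge2\mu\Psi. \tag{2}$$

Since $u$ vanishes on $X$, we also have $\|u\|\le D$ and $2\Psi\le D^2$. The main example is $\Psi=D^2/2$. It has $\mu=1$ and $u(x)=\Pi_X(x)-x$, where $\Pi$ is Euclidean projection.

**Definition 2.** A sign test is *valid* for $\Psi$ with constant $K\ge1$ if it has the following properties.

- **Soundness.** For non-faulty $i$, the table $W_i(F)$ is never rejected. Its direction satisfies $\sigma_cu_c(x_i)\ge\varepsilon$ whenever $\sigma_c\ne0$.
- **Progress.** Suppose the sides of the box are at most $4\varepsilon$, and for some coordinate $c$ and some $b\in\{\pm1\}$ we have $b\,u_c(x_j)\ge K\varepsilon$ for all non-faulty $j$. Then in every enclave whose tables $W_i(B_i)$ are all unrejected, one of these tables has $\sigma_c=b$.

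In the next four statements, assume (E1) and a valid test, and put

$$Q=26d(K+25\sqrt d)+313d,\qquad J=\lceil4Q/\mu\rceil. \tag{3}$$

**Lemma 3.** *Let $[m,M]$ be the range of the non-faulty agents in coordinate $c$ when $\mathrm{Sweep}(\Gamma,\rho)$ starts.*

1. *Each non-faulty agent changes this coordinate at most once, to a point of $\Gamma\cap[m-\rho,M+\rho]$. If no table $W_i(F)$ has $\sigma_c=-1$ during the sweep, no such agent goes below $m$. The symmetric statement holds for $M$.*
2. *If $\rho=0$ and $\Gamma\cap[m,M]=\{\gamma\}$, the final values are all at most $\gamma$ or all at least $\gamma$.*
3. *Suppose $\Gamma\cap[m-\rho,M+\rho]=\{\gamma\}$ and $\gamma\le m+\rho$. If the hypothesis of Progress holds throughout with $b=1$, the final values are all at least $\gamma$. The symmetric statement holds for $b=-1$.*

*In particular, $\mathrm{Halve}(w)$ never enlarges the box, and it reduces every side of length at most $w$ to length at most $w/2$.*

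**Lemma 4.** *If the sides of the box are at most $\varepsilon$ before $\mathrm{Cycle}(\varepsilon)$, the same holds after it. For every $y$ in the initial box and every $y'$ in the final box,*

$$\Psi(y')\le\Psi(y)-\varepsilon\|u(y)\|+Q\varepsilon^2. \tag{4}$$

Call the box *$\varepsilon$-good* if its sides are at most $\varepsilon$ and $\sqrt{2\Psi}\le4Q\varepsilon/\sqrt\mu$ on all of it.

**Lemma 5.** *$\mathrm{Level}(\varepsilon)$ turns an $\varepsilon$-good box into an $\varepsilon/2$-good box.*

Let $R_0\ge2$ bound the norms of the non-faulty initial estimates and of some point of $X$. The agents need not know $R_0$.

**Proposition 1.** *Algorithm 1 is correct. For $0<\eta<1$, all non-faulty estimates stay within $\eta$ of their common limit after $O(nJ\log(R_0J/\eta))$ iterations.*

These four statements are proved in Appendix B. It remains to supply a test.

**Theorem 2 (Sufficiency).** *For every $d$, Problem (1) has a correct memoryless algorithm under Condition L, and a correct algorithm under Condition R. In both cases accuracy $\eta$ takes $O(nd^{3/2}\log(dR_0/\eta))$ iterations. The implied constant is absolute.*

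*Proof.* Agent $j$ reports $(a_j,g_j)$. Reject a table unless some admissible inputs $h'_1,\dots,h'_k$ produce all its reported functions from its reported columns.

If the reported columns satisfy $\sum_j\lambda_ja_j=\mathbf 1/k$ for some $\lambda$, then all such inputs have the same average $h'=\sum_j\lambda_jg_j$. In that case put $p=\Pi_{\operatorname{argmin}h'}(x_i)-x_i$. Otherwise put $p=0$. Return $\sigma_c=\operatorname{sign}p_c$ if $|p_c|\ge\varepsilon$, and $\sigma_c=0$ otherwise.

Take $\Psi=D^2/2$. By (T1), the table $W_i(F)$ is unrejected and gives $p\in\{0,u(x_i)\}$. This proves Soundness.

By (E2) and (T2), in any enclave with unrejected tables, some $W_i(B_i)$ contains the true records of a spanning set. Those records force $h'=h$, whatever else the table contains. Hence $p=u(x_i)$, and Progress holds with $K=1$. Proposition 1 applies with $J=O(d^{3/2})$. $\square$

This test sends whole functions, as the model of [1] permits. In two common settings, short reports are enough.

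**Proposition 2.** *Under either condition, Algorithm 1 remains correct with the following reports.*

1. *For $d=1$ and arbitrary admissible inputs, agent $j$ reports $a_j$ and at most $15$ values of $g_j$. Here $J=O(1)$.*
2. *Suppose the inputs have $\beta$-Lipschitz gradients and $h$ is $\beta/\kappa$-strongly convex. Agent $j$ reports $a_j$ and $\nabla g_j(x_j)$. Here $J=O(\kappa\Lambda d^{3/2})$, where every spanning set represents $\mathbf 1/k$ with coefficients of $\ell_1$-norm at most $\Lambda$. The agents know $\beta$, $\kappa$ and $\Lambda$.*

Proposition 2 is proved in Appendix C.

## 4 Byzantine multi-agent optimization under a promise

In this section $d=1$. A promise is an *interval promise* if all its sets $P(T)$ are intervals.

For example, fix $\mathbf A$ and let the input tuples range over any convex set. Suppose $z$ lies between optima of two instances with the same data on $T$. One objective has a nonnegative subgradient at $z$, and the other has a nonpositive one. Some convex combination of the two instances therefore has $z$ as an optimum, and it gives $T$ the same data. So this is an interval promise.

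**Theorem 3.** *Consider an interval promise containing an instance with more than one optimum. It has a correct memoryless algorithm if and only if (E1) and (E3) hold with local views for every $F$. It has a correct algorithm if and only if they hold with relay views. In either case $O(n\log(R_0/\eta))$ iterations suffice.*

The common-optimum promise is also an interval promise, and we obtain the following.

**Corollary 1.** *Let $\mathcal A$ be a nonempty family of assignment matrices. Suppose the inputs share an optimum, $\mathbf A\in\mathcal A$, and the local data of agent $i$ is only $g_i$. A correct memoryless algorithm exists if and only if every reduced graph has a source component whose columns have a coordinatewise positive sum, for every $\mathbf A\in\mathcal A$.*

*When this holds, the agents need transmit only their estimates, and accuracy $\eta$ takes $O(n\log(R_0/\eta))$ rounds.*

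Both statements are proved in Appendix C. For the family of all matrices with sparsity parameter $s$ and $k\ge2$, the condition says that source components have at least $s$ agents. This is the condition of [1], whose further bound $f+1$ follows from the existence of the source components (see [1, Appendix B]). The convergence theorem of [1] gives no rate, and its algorithm does not need to know $n$.

## 5 Sparsity of the assignment matrix

Suppose the placement of the inputs is prescribed, so that the zero entries of $\mathbf A$ are fixed, but its positive entries may be chosen.

**Theorem 4.** *Let $1\le s\le n$.*

1. *Every assignment matrix with $sp(\mathbf A)=s$ can be reweighted, with the same zero entries, so that every set of $2s-1$ agents is spanning. Problem (1) is then solvable whenever every reduced graph has a source component with at least $2s-1$ agents. On the complete graph it has a memoryless algorithm whenever $n\ge\max\{3f+1,\,2f+2s-1\}$.*
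2. *Let $f\ge1$ and $2f<n\le2f+2s-2$. There is a placement with sparsity parameter $s$ for which Problem (1) is unsolvable for every choice of weights and every graph on $n$ agents.*

Theorem 4 is proved in Appendix D. On the complete graph every source component has at least $n-2f$ agents when $n>3f$. So $2s-1$ cannot be replaced by $2s-2$ when $f\ge1$ and $2s-2\ge f+1$.

With a common optimum, the complete graph needs only $n\ge\max\{3f+1,\,2f+s\}$ [1]. With signed weights, $n\ge2f+s$ workers suffice for decoding at a server [13]. The factor two therefore comes from requiring both arbitrary inputs and nonnegative weights.

## 6 Summary and Conclusion

We have characterized the graphs and assignment matrices that allow exact Byzantine optimization of arbitrary convex inputs, both with and without memory. With a common optimum, each source component only has to hold every input. Without one, a memoryless algorithm needs a single reduced neighborhood in that component to span $\mathbf 1$.

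Our bounds count iterations. In each iteration an agent examines all candidate fault sets, which is polynomial in $n$ only for fixed $f$. For $d\ge2$, we do not know whether bounded reports suffice for nonsmooth inputs, and we have not extended Theorem 3.

# Appendices

## A Necessary Condition

### Proof of Lemma 1

*Local views.* Given an enclave, delete $F$ and, at each member $i$, the edges from $B_i$. No edge of the resulting reduced graph enters the enclave, so the enclave contains the source component if there is one. Doing this for two disjoint enclaves gives a reduced graph with no source component. Also, $T_i$ consists of $i$ and its remaining incoming neighbors. Hence the existence of source components gives (E1), and Condition L gives (E2).

Conversely, in a reduced graph let $B_i$ be the tails of the extra edges deleted at $i$. Every strongly connected component with no entering edge is an enclave. By (E1) there is only one such component, so it is the source component. Property (E2) supplies the required agent.

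*Relay views.* The set $R_i(F\cup B)$ is an enclave, with $B_j=B$ for all its members. Every enclave contains a set of this form, namely any of its sets $T_i$. Finally, every set of size at most $2f$ is a union of two sets of size at most $f$. So (E1) and (E2) are the two parts of Condition R. $\square$

### Proof of Lemma 2

We first show that the faulty agents can hold certain sets at a point $z$ forever.

*Local views, memoryless algorithm.* Let $S$ be an enclave whose members start at $z\in\bigcap_{i\in S}P(T_i)$. For each $i\in S$, choose a promised instance $\mathcal I_i$ that has the actual data on $T_i$ and has $z$ as an optimum. Each $p\in F$ sends to $i$ the message prescribed for estimate $z$ and the data of $p$ in $\mathcal I_i$.

Suppose all of $S$ is at $z$ before round $t$. Consider an execution of $\mathcal I_i$ in which $B_i$ is the faulty set and all other agents start at $z$. By (C2) they stay at $z$. In round $t$ of that execution, let $B_i$ send to $i$ what it sends in the actual execution.

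Agent $i$ then receives the same messages in both executions. For senders in $F\cup B_i$ this holds by construction. The other senders lie in $T_i\subseteq S$, so they have the same estimates and data. Hence $i$ stays at $z$. By induction, $S$ stays at $z$ forever.

*Relay views, any algorithm.* Let $S=R_i(F\cup B)$ start at $z\in P(S)$. Choose a promised instance $\mathcal I'$ that has the actual data on $S$ and has $z$ as an optimum. The faulty agents simulate a copy of every agent outside $S$, with data from $\mathcal I'$ and initial estimate $z$. The copies communicate with one another and receive the messages that $S$ sends. Each $p\in F$ sends to $S$ what its copy sends.

Every edge entering $S$ starts in $F\cup B$. So $S$ and the copies of agents outside $B\setminus F$ behave as the non-faulty agents of an execution of $\mathcal I'$ with faulty set $B\setminus F$. They all start at $z$. By (C2), $S$ stays at $z$.

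*Conclusion.* For either kind of view, a point $z\in\bigcap_{i\in S}P(T_i)$ can be made the limit at some member of the enclave $S$. Then (C1) gives $z\in X$, which proves (E3).

Both strategies prescribe only the messages sent into the set being held, and they work whatever the other agents do. Given two disjoint enclaves, take an instance with two distinct optima and hold a nonempty subset of each enclave at one of them. This contradicts (C1), and so (E1) holds. $\square$

### Proof of Theorem 1

Taking every input to be the distance to the unit ball gives an instance with more than one optimum. By Lemmas 1 and 2, it remains to derive (E2) from (E3).

Suppose no set $T_i$ of some enclave is spanning. For each member $i$, choose $w^i\in\mathbb R^k$ with

$$\langle w^i,\mathbf 1\rangle=k,\qquad\langle w^i,a_j\rangle=0\quad(j\in T_i).$$

Let $\varphi(x)=\sqrt{1+\|x\|^2}$, and define

$$h_l(x)=\varphi(x)+\delta\langle e_1,x\rangle,\qquad h^i_l(x)=\varphi(x)+\delta(1-w^i_l)\langle e_1,x\rangle .$$

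For small $\delta>0$, all these functions are admissible and Lipschitz. The tuples $(h_l)$ and $(h^i_l)$ give the same data on $T_i$. The second has average $\varphi$, so $0\in P(T_i)$ for every member $i$. But $\nabla h(0)=\delta e_1\neq0$, so $0\notin X$. This contradicts (E3). $\square$

## B Convergence Analysis of Algorithm 1

### Proof of Lemma 3

Every interval $I_c(B)$ contains the agent's own coordinate, so an agent on $\Gamma$ does not move. An agent that has not yet moved lies in $[m,M]$. By Soundness, its interval $I_c$ is contained in $I_c(F)$. By (T1), the latter is the hull of some current non-faulty coordinates and the point $x_{i,c}+\rho\sigma_c$. Part 1 follows by induction on the iterations.

In parts 2 and 3, the only possible move is to $\gamma$. So the set $S$ of non-faulty agents strictly below $\gamma$ never gains a member.

Suppose that in some iteration $S$ is nonempty and none of its members moves. Each $i\in S$ then has an unrejected table $W_i(B_i)$ with $\gamma\notin I_c(B_i)$. This interval contains $x_{i,c}$, so it lies strictly below $\gamma$. By (T2), $T_i(F\cup B_i)\subseteq S$. Thus $S$ is an enclave with these sets $B_i$. The same argument applies to the agents strictly above $\gamma$.

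For part 2, property (E1) now shows that some agent moves to $\gamma$ in every iteration in which both sets are nonempty. After $n$ iterations one of them is empty.

For part 3, suppose again that $S$ is nonempty and no member moves. Progress gives $i\in S$ whose table $W_i(B_i)$ has $\sigma_c=1$. Then $I_c(B_i)$ contains $x_{i,c}+\rho\ge m+\rho\ge\gamma$, a contradiction. So $S$ is empty after $n$ iterations.

Finally, $\mathrm{Halve}(w)$ has $\rho=0$, so it never enlarges the box. Each of its grids has spacing $3w/2$ and meets a range of length at most $w$ at most once. The three grids together form $\frac w2\mathbb Z$. By part 2, no point of $\frac w2\mathbb Z$ is interior to the final range, so that range has length at most $w/2$. $\square$

### Proof of Lemma 4

Consider a sweep with $\rho=3\varepsilon$ that starts with sides at most $\varepsilon$. In each coordinate, $[m-3\varepsilon,M+3\varepsilon]$ has length at most $7\varepsilon$, so it contains at most one grid point. The sides therefore stay at most $4\varepsilon$ during the sweep, and the two halvings return them to at most $\varepsilon$.

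There are eight such sweeps, and each moves a face of the box outward by at most $3\varepsilon$. Throughout the cycle, every point of the box is thus within $25\varepsilon$ of $y$ in each coordinate.

Call coordinate $c$ *strong* if $|u_c(y)|\ge(K+25\sqrt d)\varepsilon$, and *weak* otherwise. Suppose $c$ is strong and $u_c(y)>0$. Since $u$ is $1$-Lipschitz, $u_c\ge K\varepsilon$ on the box throughout the cycle. By Soundness and part 1 of Lemma 3, the lower end of the range in coordinate $c$ never decreases.

Let $m$ be its initial value, and choose $\gamma\in\varepsilon\mathbb Z\cap[m+2\varepsilon,m+3\varepsilon]$. One of the eight sweeps has $\gamma$ in its grid. When that sweep starts, either the lower end is already at least $\gamma$, or part 3 of Lemma 3 applies. In both cases

$$y'_c\ge\gamma\ge m+2\varepsilon\ge y_c+\varepsilon.$$

The case $u_c(y)<0$ is symmetric. With $\Delta=y'-y$ we obtain

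$$\begin{aligned}
\langle u(y),\Delta\rangle&\ge\varepsilon\sum_{c\text{ strong}}|u_c(y)|-25\varepsilon\sum_{c\text{ weak}}|u_c(y)|\\
&\ge\varepsilon\|u(y)\|_1-26d(K+25\sqrt d)\varepsilon^2 .
\end{aligned}$$

Also $\|\Delta\|^2/2\le313d\varepsilon^2$ and $\|u(y)\|_1\ge\|u(y)\|$. Substituting into the smoothness bound $\Psi(y')\le\Psi(y)-\langle u(y),\Delta\rangle+\|\Delta\|^2/2$ gives (4). $\square$

### Proof of Lemma 5

Let $r$ and $r'$ be the maxima of $\sqrt{2\Psi}$ on the box before and after a cycle, and let $r_0=2Q\varepsilon/\sqrt\mu$. By (2) and (4),

$$r'^2\le r^2-2\sqrt\mu\,\varepsilon r+2Q\varepsilon^2 .$$

If $r\ge r_0$, the right side is at most $r^2-\sqrt\mu\,\varepsilon r$, so $r'\le r-\sqrt\mu\,\varepsilon/2$. On $[0,r_0]$ the right side is convex in $r$ and at most $r_0^2$ at both endpoints. So $r\le r_0$ implies $r'\le r_0$.

Initially $r\le2r_0$. After $J\ge4Q/\mu$ cycles we therefore have $r\le r_0$. The final halving does not enlarge the box and leaves sides at most $\varepsilon/2$. $\square$

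### Proof of Proposition 1

Suppose all non-faulty estimates equal $z\in X$. Then $u(z)=0$, so Soundness gives $I_c(F)=\{z_c\}$ at every non-faulty agent, and none of them moves. Estimates change only at the end of an iteration, so this proves (C2).

By part 1 of Lemma 3, $\mathrm{Level}(\varepsilon)$ moves each face outward by at most $24J\varepsilon$, whether or not the box is good. Hence $\mathrm{Pass}(q)$ moves it by at most $48J2^q$. Before $\mathrm{Pass}(q)$, all non-faulty coordinates therefore have absolute value at most $R_0+96J2^{q/2}$.

From now on let $2^{q/2}\ge200R_0J$. When $\mathrm{Pass}(q)$ starts, the sides are at most $2^q$, and $\sqrt{2\Psi}\le D\le\sqrt d\,2^q$ on the box. So the box is $2^q$-good. By Lemma 5 it is $2^{-q-1}$-good when the pass ends. By (2), at that time

$$D\le J2^{-q}\quad\text{on the box}. \tag{5}$$

In the next pass, the levels with $\varepsilon>J2^{-q}$ come first. As long as (5) holds, these levels have $|u_c|\le D<\varepsilon$ on the box. Every table $W_i(F)$ then has direction $0$, so the box does not grow and (5) persists. The remaining levels have scales summing to at most $2J2^{-q}$. They move each face outward by at most $48J^22^{-q}$.

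The same argument applies to each later pass. After $\mathrm{Pass}(q)$, each face therefore moves outward by at most $96J^22^{-q}$ in total. All later non-faulty estimates lie in one fixed box of diameter at most $193\sqrt d\,J^22^{-q}$.

Letting $q\to\infty$ shows that the estimates converge to a common limit. By (5) this limit lies in the closed set $X$, which proves (C1).

The passes up to $\mathrm{Pass}(q)$ contain $O(q)$ levels, each of $(56J+3)n$ iterations. Since $d\le J$, some $q=O(\log(R_0J/\eta))$ gives accuracy $\eta$. $\square$

## C Other Sign Tests

### Proof of Proposition 2

*Part 1.* Agent $j$ reports $g_j$ at the points of $\varepsilon\mathbb Z$ within $7\varepsilon$ of $x_j$. Let $\gamma$ be the least point of $\varepsilon\mathbb Z$ with $\gamma\ge x_i+\varepsilon$, so that $\gamma+\varepsilon<x_i+3\varepsilon$. Each record listing both $\gamma$ and $\gamma+\varepsilon$ gives an equation

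$$\langle a_j,\theta\rangle=g_j(\gamma+\varepsilon)-g_j(\gamma),\qquad\theta\in\mathbb R^k.$$

Say the table *points up* if every solution of this system has $\langle\mathbf 1,\theta\rangle<0$. Define *points down* by the mirror-image system. Reject the table if either system is inconsistent or if it points both ways. Otherwise return $1$ if it points up, $-1$ if it points down, and $0$ if neither.

Take $\Psi=D^2/2$. For $W_i(F)$, the true differences $\theta_l=h_l(\gamma+\varepsilon)-h_l(\gamma)$ solve the system. If this table points up, then $h(\gamma+\varepsilon)<h(\gamma)$, and so $\min X>\gamma\ge x_i+\varepsilon$. Together with the mirror image, this proves Soundness.

For Progress take $K=3$ and, by symmetry, $b=1$. By (E2), some table of the enclave contains the true records of a spanning set. Their estimates are within $4\varepsilon$ of $x_i$, so they all list both points. Every solution then has $\langle\mathbf 1,\theta\rangle=k(h(\gamma+\varepsilon)-h(\gamma))$. This is negative because $\gamma+\varepsilon<x_i+3\varepsilon\le\min X$.

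*Part 2.* The function $\Psi=(h-\min h)/\beta$ is a potential with $\mu=1/\kappa$. Let $v_j$ denote the reported gradients, and put

$$\Theta_c=\{\theta\in\mathbb R^k:\ |\langle a_j,\theta\rangle-v_{j,c}|\le\beta\|x_j-x_i\|\text{ for every record }j\}.$$

Reject if some $\Theta_c$ is empty. Return $\sigma_c=b\in\{\pm1\}$ if $-b\langle\mathbf 1,\theta\rangle/(k\beta)\ge\varepsilon$ for all $\theta\in\Theta_c$, and $\sigma_c=0$ if there is no such $b$.

Let $\theta^*_l=\partial_ch_l(x_i)$, so that $u_c(x_i)=-\langle\mathbf 1,\theta^*\rangle/(k\beta)$. Each $\nabla g_j$ is $\beta$-Lipschitz, so $\theta^*$ satisfies the constraint of every true record. This proves Soundness.

Now let the sides be at most $4\varepsilon$. Every true record and every $\theta\in\Theta_c$ satisfy $|\langle a_j,\theta-\theta^*\rangle|\le8\beta\sqrt d\,\varepsilon$. If the true records in a table form a spanning set, it follows that

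$$\frac{|\langle\mathbf 1,\theta-\theta^*\rangle|}{k\beta}\le8\Lambda\sqrt d\,\varepsilon .$$

By (E2), Progress holds with $K=1+8\Lambda\sqrt d$. Any coefficients representing $\mathbf 1/k$ sum to one, so $\Lambda\ge1$, and (3) gives the stated $J$. $\square$

### Proof of Theorem 3

Necessity is Lemma 2. For sufficiency, each agent reports its local data. Reject a table $W$ unless some promised instance agrees with it. Otherwise let $P_W$ be the closure of the union of the optimal sets of those instances. This is an interval. Put $p=\Pi_{P_W}(x_i)-x_i$, and return $\operatorname{sign}p$ if $|p|\ge\varepsilon$ and $0$ otherwise.

Take $\Psi=D^2/2$. For $W=W_i(F)$ we have $X\subseteq P_W$, so $p$ lies between $0$ and $u(x_i)$. This proves Soundness.

For Progress with $K=1$ and $b=1$, all non-faulty estimates are at most $\min X-\varepsilon$. By (E3), the finitely many intervals $P(T_i)$ of an enclave intersect exactly in $X$. One of them therefore has infimum $\min X$. By (T2), the corresponding table satisfies $P_W\subseteq[\min X,\infty)$, which gives $p\ge\varepsilon$. The case $b=-1$ is symmetric. Proposition 1 applies with $J=O(1)$. $\square$

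### Proof of Corollary 1

Write $X_l=\operatorname{argmin}h_l$, and say that agent $j$ *holds* input $l$ if $\mathbf A_{lj}>0$. With a common optimum, $X=\bigcap_lX_l$, and $\operatorname{argmin}g_j$ is the intersection of the sets $X_l$ held by $j$. It follows that

$$P(T)=\bigcap_{j\in T}\operatorname{argmin}g_j .$$

Indeed, the inclusion $\subseteq$ is immediate. For $z$ in the right side, replace each input not held in $T$ by $|x-z|$. This keeps the data on $T$ and makes $z$ a common optimum. In particular, the promise is an interval promise.

The sets $T_i$ of an enclave $S$ have union $S$. So (E3) says that the sets $X_l$ held in $S$ always intersect in $X$. This is true if $S$ holds every input. If $S$ misses input $l$, it fails when $h_l=|x-1|$ and all other inputs equal $\operatorname{dist}(x,[0,1])$. Every source component is an enclave, and under (E1) every enclave contains a source component. The characterization now follows from Theorem 3.

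To avoid reports, never reject a table. Return $1$ if $g_i(x_i+2\varepsilon)<g_i(x_i+\varepsilon)$, return $-1$ if $g_i(x_i-2\varepsilon)<g_i(x_i-\varepsilon)$, and return $0$ otherwise. Convexity and $X\subseteq\operatorname{argmin}g_i$ give Soundness.

Every enclave has a member holding an input $l$ with $\min X_l=\min X$. That member's cost is strictly decreasing on $(-\infty,\min X]$. With the symmetric statement for $\max X$, this gives Progress with $K=2$. $\square$

## D Sparsity of the Assignment Matrix

### Proof of Theorem 4

*Part 1.* We combine polynomial encoding, as in [13], with the squared polynomials used to show that cyclic polytopes are neighborly [16]. Let $Z_l$ be the zero positions of row $l$, so $|Z_l|\le s-1$. Put

$$p_l(z)=\prod_{j\in Z_l}(1-z/j)^2,\qquad\mathbf A'_{li}=\frac{p_l(i)}{\sum_{l'}p_{l'}(i)} .$$

Each column of $\mathbf A$ has a positive entry, so the denominators are positive. Thus $\mathbf A'$ is an assignment matrix with the same zeros as $\mathbf A$.

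Each $p_l$ has degree at most $2s-2$. For any set $T$ of $2s-1$ agents, Lagrange interpolation gives coefficients $\lambda_i$, independent of $l$, with $\sum_{i\in T}\lambda_ip_l(i)=p_l(0)=1$. Hence $T$ is spanning.

Every set $R_i(F\cup B)$ with $|F|,|B|\le f$ is also an enclave for local views. Under the stated graph condition, each such set therefore contains a source component, and any two with the same $F$ intersect. So Condition R holds.

On the complete graph, $T_i=\mathcal V\setminus(F\cup B_i)$. Any two of these sets intersect when $n\ge3f+1$, and each is spanning when $n-2f\ge2s-1$. So Condition L holds. Theorem 2 gives both algorithms.

*Part 2.* Use one row for each $(s-1)$-subset of $\mathcal V$, with zeros exactly on that subset. Suppose some weights and some graph admit a correct algorithm, and put $r=n-2f$. By Theorem 1, every set of $r$ agents is spanning, since $R_i(B)\subseteq\mathcal V\setminus B$.

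Take any $r+1$ columns. If they were independent, $\mathbf 1$ would have a unique representation in them. Since any one column can be omitted, every coefficient would be zero, which is impossible. So there is a vector $\nu\ne0$ with $\mathbf A\nu=0$ and at most $r+1\le2s-1$ nonzero entries.

The columns of $\mathbf A$ sum to one, so the entries of $\nu$ sum to zero and both signs occur. After replacing $\nu$ by $-\nu$ if necessary, at most $s-1$ entries are negative. Since $n\ge s$, some $(s-1)$-set contains all the negative positions and omits a positive one. The row vanishing exactly on that set has positive inner product with $\nu$. This contradicts $\mathbf A\nu=0$. $\square$
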